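\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[all]{xy}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\reals}{\mathbf{real}}
\newcommand{\Diff}{\mathbf{Diff}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Lift}{\mathbf{Lift}}
\newcommand{\D}{\overrightarrow{\mathcal{D}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\prim}{\mathsf{prim}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
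\newcommand{\gl}[1]{\llparenthesis #1\rrparenthesis}
\newcommand{\ex}{\rightsquigarrow}
\newcommand{\To}{\Rightarrow}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\swap}{\mathrm{swap}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tin}{\mathit{in}}
\newcommand{\tout}{\mathit{out}}

\begin{document}

\title[Unique Taylor lifts of smooth higher-order programs]
{Forward-Mode Differentiation of Smooth Higher-Order Programs
Computes Their Unique Taylor Lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterise the output of forward-mode automatic differentiation (AD) at
every type of a total higher-order language with smooth primitives, products,
variants and lists. Huot, Staton and V\'ak\'ar identified this output with a
map of jet bundles at first-order types, and found that their criterion admits
several derivatives at higher types. We define Taylor lifts of smooth
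higher-order functions by asymptotic expansions, without reference to programs.
We prove that a function has at most one lift, that the lift determines the
function, and that AD of any order computes the lift of every program. At
first-order types the lift is the jet map. Consequently AD preserves and
reflects denotational equality at all types and, given basic arithmetic,
contextual equivalence. Conversely, if all smooth functions are primitives, a
structure-preserving macro that replaces reals by nonempty tuples of reals
respects denotational equality only if it is AD over a Weil algebra, up to a
change of coordinates. The proofs combine gluing with a density theorem for
diffeological spaces. Not every smooth functional has a lift: once integration
or differentiation is a primitive, nontrivial AD of this kind cannot respect
equality.
\end{abstract}
\maketitle

\section{Introduction}

Forward-mode automatic differentiation (AD) runs a program on truncated Taylor
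series in place of real numbers. In a functional language it is a macro $\D$
that rewrites the arithmetic and leaves everything else alone. Huot, Staton and
V\'ak\'ar~\cite[\S6.3]{HSV22} proved this macro correct in the following sense.
If a program $t$ has first-order input and output types, then $\sem{\D t}$ is
the map that $\sem t$ induces on jet bundles. Higher-order functions may occur
inside $t$, but not in its interface.

The purpose of this paper is to obtain an equally exact description of
$\sem{\D t}$ for every interface. We construct an operation $\J$ on a class of
smooth maps, defined without looking at program text, such that
Fig.~\ref{fig:square} commutes at all types and on all inputs.

\begin{figure}[ht]
\[
\xymatrix@C+14mm{
*+[F]{\txt{Terms of\\any type}}\ar[r]^{\D}\ar[d]_{\sem-}&
*+[F]{\txt{Translated\\terms}}\ar[d]^{\sem-}\\
*+[F]{\txt{Smooth maps\\that have a lift}}\ar[r]^{\J}&
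*+[F]{\txt{Smooth maps}}}
\]
\caption{The square established in Theorem~\ref{thm:full}. The lower arrow is
injective.}\label{fig:square}
\end{figure}

\subsubsection*{The difficulty at higher types}
Take dual numbers, so that $\D(\reals)=\reals^2$. If $t$ expects an argument of
type $\reals\to\reals$, then $\D t$ accepts any smooth map $\RR^2\to\RR^2$. The
logical relation of~\cite{HSV22} follows smooth families $g_h$ of functions, and
so it only ever meets maps of the form
\begin{equation}\label{eq:tame}
(a,b)\mapsto\bigl(g_0(a),\ \partial_hg_h(a)|_{h=0}+b\cdot g_0'(a)\bigr).
\end{equation}
Most maps are not of this form. Two examples are $\swap(a,b)=(b,a)$ and the
`stop gradient' operation $(a,b)\mapsto(a,0)$, which a client might write by
hand. On such arguments the relation imposes nothing. This is why evaluation has
two different valid derivatives in~\cite[\S7.1]{HSV22}, and \S7.2 there raises
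the question of a canonical choice.

It is not even clear that the lower arrow of Fig.~\ref{fig:square} can exist. If
two library functions denote the same smooth map, might their translations
differ on $\swap$? Structure preservation does not exclude this. The macro that
runs a program on a batch of two inputs is also structure-preserving, and it
does separate equal programs (Example~\ref{ex:batch}). So does AD itself as soon
as the language can integrate (Proposition~\ref{prop:nogo}).

\subsubsection*{From smooth families to asymptotic expansions}
Our starting point is that $\swap$ describes a family of functions after all,
provided the family may be singular. We can arrange that
\[
g_h(a+bh)=b+ah
\]
for any finite set of pairs $(a,b)$, once $h\neq0$ is small enough. Letting the
finite set grow as $h$ shrinks gives a net of smooth functions that
\emph{expands to} $\swap$. A \emph{Taylor lift} of $f$ is a smooth map $f'$ such
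that, whenever a net of inputs expands to $x'$, the net of outputs expands to
$f'(x')$.

That AD produces a lift is a short logical relations argument. The substance of
the paper is that there is no other lift. For this we show that, at every type,
the points to which some net expands are dense.

\subsubsection*{Related work and context}
We use the language and the diffeological semantics of~\cite{HSV22}, and we
follow its method of gluing. Correctness at first-order types has also been
proved by open logical relations~\cite{BCDG20}, and has been extended to
recursion and partiality~\cite{Vak20,LV22}, to nonsmooth programs outside a
negligible set~\cite{MP21,HLMS23}, and to reverse mode~\cite{VS22}. Several of
these works cover language features that we do not. Recently Lucatelli Nunes,
Simm and V\'ak\'ar~\cite{LSV26} determined the behaviour of a reverse-mode
transformation outside the valid cotangent spaces, for programs between data
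types, by means of projectors.

Tangent bundles of function types are available in differential
$\lambda$-categories~\cite{Man12} and in the semantics of
$\lambda_S$~\cite{SMC21}. Manzyuk et al.~\cite{MPRRS19} study the hazards of
implementing derivatives of higher-order functions. None of these works
characterises $\sem{\D t}$ on the whole of its domain at higher types, and we
know of no earlier proof that this macro respects denotational equality there.

The use of Weil algebras to organise AD is known~\cite{Ish21,San25}. Our converse
theorem is modelled on the classification of product-preserving functors on
manifolds~\cite{Eck86,KaM87,Luc88}. Its new step is that locality of the algebra
is forced by an equation between higher-order programs.

We borrow several further ideas. Transferring equations along a single-valued
logical relation goes back to Friedman~\cite{Fri75}, whose relation is surjective
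where ours has dense image. Proving density by approximating the identity at each
type comes from the theory of Kleene--Kreisel functionals and Normann's work on
it; see~\cite{Nor09,Pet16}. Our presentation of types uses the forests of game
semantics~\cite{HO00} and the families construction~\cite{AM98,LV24}. Passing a
smooth curve through a rapidly convergent sequence is a standard device of
convenient calculus~\cite[\S2]{KrM97}. Back-translation by embeddings and
projections is a standard route to full abstraction of
compilers~\cite{Aba98,NBA16}.

\subsubsection*{Summary of contributions}
Except in the last item, the language is that of Section~\ref{sec:language}: its
primitives are total smooth functions $\RR^n\to\RR$, and it has no general
recursion.
\begin{itemize}
\item At all types, lifts are unique and $\sem{\D t}$ is the lift of $\sem t$
(Theorem~\ref{thm:full}). This holds over any Weil algebra. For Taylor-mode AD at
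first-order types it specialises to the main theorem of~\cite{HSV22}.
\item The proof rests on a density theorem for the diffeological spaces that
interpret types (Theorem~\ref{thm:density}).
\item AD preserves and reflects denotational equality
(Corollary~\ref{cor:equal}). If the language has $+$, $*$ and rational constants,
the same holds for contextual equivalence (Theorem~\ref{thm:ctx}).
\item If every smooth function is a primitive, then up to coordinates no other
structure-preserving macro with $\reals\mapsto\reals^N$, $N\geq1$, respects
denotational equality (Theorem~\ref{thm:converse}).
\item We show that nets cannot be replaced by sequences, and that preservation of
equality fails after adding integration, differentiation or division
(Section~\ref{sec:limits}).
\end{itemize}

\section{Rudiments: Weil algebras and asymptotic expansions}\label{sec:rudiments}

We write $f;g$ for `first $f$, then $g$'.

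\subsection{Truncated Taylor series}
Fix $k\geq1$ and $R\geq0$. Let $\mathfrak m$ be the ideal $(h_1,\dots,h_k)$ of
$\RR[h_1,\dots,h_k]$. A \emph{Weil algebra} is a quotient
\[
W=\RR[h_1,\dots,h_k]/I,\qquad \mathfrak m^{R+1}\subseteq I\subseteq\mathfrak m .
\]
We fix one, with this presentation. Write $\Pol$ for the polynomials of degree at
most $R$, and $[p]\in W$ for the class of $p$. Every element of $W$ is uniquely a
real number, its \emph{constant term}, plus a nilpotent. We identify $W$ with
$\RR^N$ using a basis that consists of $1$ followed by nilpotents.

A smooth $g:\RR^n\to\RR$ extends to a smooth map $g_W:W^n\to W$. For $c\in\RR^n$
and a tuple $\nu$ of nilpotents,
\begin{equation}\label{eq:gW}
g_W(c+\nu)=\sum_{|\beta|\leq R}\frac{\partial^\beta g(c)}{\beta!}\,\nu^\beta .
\end{equation}
This is the coordinate description of the Weil functor
$T_W$~\cite[Ch.~VIII]{KMS93}. For $I=\mathfrak m^{R+1}$ and the basis
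$[h^\beta/\beta!]$, the functor $T_W$ is the $(k,R)$-jet bundle functor, and
$g_W$ is the $(k,R)$-Taylor representation of~\cite{HSV22}. Dual numbers are the
case $k=R=1$, $I=(h^2)$.

\subsection{Expansions along a scale}
A \emph{scale} is a net $(h_\alpha)_{\alpha\in A}$ in $\RR^k\setminus\{0\}$ that
converges to $0$, where $A$ is a nonempty directed set. A net of reals
$x=(x_\alpha)_{\alpha\in A}$ \emph{expands to} $w\in W$, written $x\ex w$, if
\begin{equation}\label{eq:expand}
x_\alpha=p(h_\alpha)+O(|h_\alpha|^{R+1})
\quad\text{for some $p\in\Pol$ with $[p]=w$.}
\end{equation}
As usual, the bound is only required for all sufficiently large $\alpha$.

\begin{lem}\label{lem:taylor}
Let $g:\RR^n\to\RR$ be smooth. Along any scale, if $x^j\ex w^j$ for
$1\leq j\leq n$, then
$(g(x^1_\alpha,\dots,x^n_\alpha))_\alpha\ex g_W(w^1,\dots,w^n)$.
\end{lem}
\begin{proof}
Take witnesses $p=(p_1,\dots,p_n)$ for~\eqref{eq:expand} and put $c=p(0)$. Then
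$x_\alpha-c=O(|h_\alpha|)$. Taylor's theorem at $c$ gives
$g(x_\alpha)=q(h_\alpha)+O(|h_\alpha|^{R+1})$, where
$q=\sum_{|\beta|\leq R}\partial^\beta g(c)\,(p-c)^\beta/\beta!$. We have
$[q]=g_W(w)$. Deleting the monomials of degree above $R$ from $q$ affects neither
its class nor the estimate.
\end{proof}

\subsection{A separating scale}\label{sec:separating}
Let $A$ be the set of finite subsets of $\Pol$, ordered by inclusion. For
$S\in A$ choose $h_S$ such that, with $r_S=|h_S|^{R+1/2}$,
\begin{equation}\label{eq:gap}
0<|h_S|\leq\frac1{1+\#S},\qquad
|p(h_S)-q(h_S)|\geq4r_S\quad\text{for all distinct $p,q\in S$.}
\end{equation}
To find $h_S$, take a unit vector $\omega$ at which the lowest-degree homogeneous
part of each difference $p-q$ is nonzero. There is then $c>0$ with
$|(p-q)(s\omega)|\geq cs^R$ for all these differences and all small $s>0$. So
$h_S=s\omega$ works for small $s$. We call $(h_S)_{S\in A}$ the \emph{separating
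scale}.

\begin{lem}\label{lem:separating}
Along the separating scale the following hold.
\begin{enumerate}
\item A net of reals expands to at most one element of $W$.
\item For every smooth $G:W^n\to W$, where $n\geq0$, there are smooth functions
$g_S:\RR^n\to\RR$ such that, whenever $x^j\ex w^j$ for all $j$, we have
$(g_S(x^1_S,\dots,x^n_S))_S\ex G(w^1,\dots,w^n)$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose $p$ witnesses~\eqref{eq:expand} for $x$. Since $|h_S|^{R+1}/r_S\to0$, for
all large $S$ we have
\begin{equation}\label{eq:decode}
p\in S,\qquad |x_S-p(h_S)|\leq r_S,\qquad
|x_S-q(h_S)|\geq3r_S\quad\text{for $q\in S\setminus\{p\}$.}
\end{equation}
Hence $x$ has at most one witness, which proves (1).

For (2), choose a representative $\hat w\in\Pol$ of each $w\in W$. Choose a smooth
$\chi$ that is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put
\[
g_S(z)=\sum_{q\in S^n}\widehat{G([q_1],\dots,[q_n])}(h_S)\,
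\prod_{j=1}^n\chi\Bigl(\frac{z_j-q_j(h_S)}{r_S}\Bigr).
\]
Let $p_j$ witness $x^j\ex w^j$. By~\eqref{eq:decode}, for large $S$ only the
summand $q=p$ contributes at $z=x_S$, and its cut-off factors equal $1$. Thus
$g_S(x_S)=\widehat{G(w)}(h_S)$ for all large $S$.
\end{proof}

\section{A higher-order language and its AD translations}\label{sec:language}

\subsection{Types, terms and their meaning}
We recall the language of~\cite[\S\S3,5]{HSV22}, with its usual simple typing
rules:
\begin{align*}
\tau,\sigma::={}&\reals\mid\tau_1*\dots*\tau_n\mid\sigma\to\tau
\mid\{\ell_1\,\tau_1\mid\dots\mid\ell_n\,\tau_n\}\mid\mathbf{list}(\tau),\\
t,s,u::={}&x\mid\op(t_1,\dots,t_n)\mid\lambda x.\,t\mid t\,s
\mid\langle t_1,\dots,t_n\rangle
\mid\mathbf{case}\ t\ \mathbf{of}\ \langle x_1,\dots,x_n\rangle\to s\\
&\mid\ell\,t\mid\mathbf{case}\ t\ \mathbf{of}\ \{\ell_i\,x_i\to s_i\}_i
\mid[\,]\mid t::s
\mid\mathbf{fold}\ (x,y).t\ \mathbf{over}\ s\ \mathbf{from}\ u .
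\end{align*}
Each $n$-ary operation $\op$ acts on reals and comes with a smooth function
$\sem\op:\RR^n\to\RR$. No analyticity is assumed. The language \emph{has
arithmetic} if its operations include $+$, $*$ and all rational constants. A type
is \emph{first-order} if it contains no arrow. We identify a context with the
product of its types.

A diffeological space~\cite{IZ13} is a set $X$ with a collection of maps from open
subsets of Euclidean spaces to $X$, called \emph{plots}. The collection must
contain the constant maps and be closed under smooth reparametrisation and gluing.
Smooth maps are those that send plots to plots. They form a cartesian closed
category $\Diff$ with all small products and coproducts. A map into a product is a
plot when all its components are. A plot of a coproduct with connected domain is a
plot of one summand. The exponential $X\To Y$ is the set of smooth maps, and
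$c:O\to(X\To Y)$ is a plot when its uncurrying $O\times X\to Y$ is smooth.

We put $\sem\reals=\RR$, and interpret the type formers by products, exponentials,
coproducts and $\coprod_{n\in\NN}X^n$. A term $\Gamma\vdash t:\tau$ then denotes a
smooth map $\sem t:\sem\Gamma\to\sem\tau$.

\subsection{Structure-preserving macros}
A \emph{structure-preserving macro} $\M$ is given by a number $N\geq1$ and, for
each $n$-ary operation, a closed term $\M_\op:(\reals^N)^n\to\reals^N$. We set
\[
\M(\reals)=\reals^N,\qquad
\M(\op(t_1,\dots,t_n))=\M_\op\,\langle\M t_1,\dots,\M t_n\rangle,
\]
and let $\M$ commute with every other type former and term former.

\emph{Forward-mode AD over $W$} is a macro $\D$ of this kind with $N=\dim W$ and
$\sem{\D_\op}=\sem\op_W$. As in~\cite{HSV22}, we assume that terms with these
denotations have been supplied. The macros $\D_{(k,R)}$ of that paper are the case
$I=\mathfrak m^{R+1}$.

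Write $\sem-_W$ for the interpretation in $\Diff$ that sends $\reals$ to $W$ and
$\op$ to $\sem\op_W$. Induction on the syntax gives $\sem{\D\tau}=\sem\tau_W$ and
$\sem{\D t}=\sem t_W$.

\section{Semantics of differentiation at all types}\label{sec:lifts}

\subsection{Taylor lifts}
Fix a scale indexed by $A$. We extend~\eqref{eq:expand} to a relation
$\ex$ between $\sem\tau^A$ and $\sem\tau_W$, by induction on $\tau$.
\begin{itemize}
\item A net of tuples expands to a tuple if it does so in every component.
\item A net expands to $\ell_i\,x'$ if all its members carry the label $\ell_i$ and
the net of their contents expands to $x'$.
\item A net expands to a list of length $n$ if all its members have length $n$ and
it does so in every entry.
\item A net of functions $f$ expands to $f'$ if $x\ex x'$ implies
$(f_\alpha(x_\alpha))_\alpha\ex f'(x')$.
\end{itemize}
We regard a point as a constant net when convenient.

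\begin{defi}\label{def:lift}
A \emph{Taylor lift} of a smooth map $f:\sem\sigma\to\sem\tau$ is a smooth map
$f':\sem\sigma_W\to\sem\tau_W$ such that $f\ex f'$ along every scale. Explicitly,
$x\ex x'$ must imply $(f(x_\alpha))_\alpha\ex f'(x')$.
\end{defi}

\subsection{Correctness of AD}

\begin{prop}\label{prop:fundamental}
For every term $\Gamma\vdash t:\tau$, the map $\sem{\D t}$ is a Taylor lift of
$\sem t$.
\end{prop}
\begin{proof}
Fix a scale. We show by induction on the typing derivation that $x\ex x'$ implies
$(\sem t(x_\alpha))_\alpha\ex\sem t_W(x')$. Operations are covered by
Lemma~\ref{lem:taylor}. Variables, tuples, tuple matching, abstraction, application
and constructors are immediate from the definition of $\ex$. In a case expression,
all members of the net being examined have the same label as its expansion, so the
induction hypothesis for that branch applies. In a fold, all the lists involved
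have the same length, and we use an inner induction on this length.
\end{proof}

For some higher-order terms we can already see that nothing else is a lift.

\begin{thm}[Exact correctness (limited)]\label{thm:limited}
Let $\Gamma\vdash t:\reals$, where each variable of $\Gamma$ has type $\reals$ or
$\reals^n\to\reals$ for some $n$. Then $\sem{\D t}$ is the only Taylor lift of
$\sem t$.
\end{thm}
\begin{proof}
Use the separating scale. By Lemma~\ref{lem:separating}(2), every
$x'\in\sem\Gamma_W$ is the expansion of some net $x$. For any lift $f'$, the net
$(\sem t(x_S))_S$ expands to both $f'(x')$ and $\sem{\D t}(x')$. These are equal by
Lemma~\ref{lem:separating}(1).
\end{proof}

\begin{example}[Evaluation]
Over dual numbers, the two derivatives of evaluation in~\cite[\S7.1]{HSV22}
correspond to $(w,F)\mapsto F(w)$ and $(w,F)\mapsto(\mathrm{sort}\,F)(w)$, where
$\mathrm{sort}$ projects onto the maps of the form~\eqref{eq:tame}. At $w=(a,1)$
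and $F=\swap$ they return $(1,a)$ and $(0,a)$. The first is the lift of evaluation,
so the second is not a lift.
\end{example}

\begin{example}[Variations]
Let $g:\RR^k\times\RR\to\RR$ be smooth. By Lemma~\ref{lem:taylor}, along any scale
the net $g(h_\alpha,-)$ expands to $G=g_W([h_1],\dots,[h_k],-)$, where $h_1,\dots,h_k$
are the variables of $W$. Suppose that $\Phi:(\RR\To\RR)\to\RR$ has a lift $\Phi'$.
By Lemmas~\ref{lem:taylor} and~\ref{lem:separating}(1), $\Phi'(G)$ is the class of
the Taylor polynomial of $h\mapsto\Phi(g(h,-))$ at $0$. So the lift computes the
usual variations of $\Phi$.
\end{example}

The proof of Theorem~\ref{thm:limited} realises every input by a net, and
Lemma~\ref{lem:separating} does this only for first-order functions. For general
types we shall realise a dense set of inputs.

\section{Categorical analysis and uniqueness of lifts}\label{sec:density}

We first organise the relations $\ex$ into a category. We then put every type into
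a normal form, prove the density theorem, and deduce the main result.

\subsection{Gluing}
Fix a scale indexed by $A$. An object $\XX=(X,X',\ex)$ of $\Ex$ consists of two
diffeological spaces and a relation between $X^A$ and $X'$. A morphism is a pair
$(f,f')$ of smooth maps such that $x\ex x'$ implies
$(f(x_\alpha))_\alpha\ex f'(x')$.

The category $\Ex$ has all small products, all small coproducts, and exponentials,
and both projections $\Ex\to\Diff$ preserve them. Indeed, the spaces are formed in
$\Diff$ and the relations are given by the clauses of Section~\ref{sec:lifts}, with
arbitrary index sets. Projections, injections and evaluation preserve these
relations, and so do the tupling, cotupling and currying of morphisms. This is an
instance of subsconing~\cite{MS92}.

Let $\BB=(\RR,W,\ex)$, with the relation~\eqref{eq:expand}. Interpreting $\reals$
as $\BB$ gives the objects $\gl\tau=(\sem\tau,\sem\tau_W,\ex)$.

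\subsection{Types as families of forests}
A \emph{forest} of height at most $0$ is empty. A forest of height at most $n+1$ is
a family $T=(T_m)_{m\in M}$ of forests of height at most $n$. Its \emph{nodes} are
the \emph{roots} $m\in M$ together with the nodes of all the $T_m$, taken
disjointly. Define
\[
\VV(T)=\prod_{m\in M}\bigl(\VV(T_m)\To\BB\bigr).
\]
Both underlying spaces of $\VV(T)$ are vector spaces with smooth operations, and
$0\ex0$. The laws of cartesian closed categories give
\begin{equation}\label{eq:forests}
\prod_i\VV(T_i)\cong\VV\Bigl(\bigsqcup_iT_i\Bigr),\qquad
\VV(T)\To\VV\bigl((T'_m)_m\bigr)\cong\VV\bigl((T\sqcup T'_m)_m\bigr),
\end{equation}
where the $T_i$ have bounded height. Write $\beth_0=\aleph_0$ and
$\beth_{n+1}=2^{\beth_n}$.

\begin{lem}\label{lem:normal}
For every type $\tau$ there are $n\in\NN$ and an isomorphism
$\gl\tau\cong\coprod_{i\in K}\VV(T_i)$ in $\Ex$, such that $\#K\leq\beth_n$ and
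each $T_i$ has height at most $n$ and at most $\beth_n$ nodes.
\end{lem}
\begin{proof}
We first check that the canonical morphisms
\[
\coprod_{\varphi\in\prod_iL_i}\ \prod_i\YY_{i,\varphi(i)}
\longrightarrow\prod_i\coprod_{j\in L_i}\YY_{i,j},
\qquad
\coprod_j\bigl(\VV(T)\To\YY_j\bigr)\longrightarrow\VV(T)\To\coprod_j\YY_j
\]
are invertible.

The first is bijective on both spaces. Each component of a plot with connected
domain stays in one summand, so the inverses are smooth. If $x\ex x'$ in the
codomain, then for every $i$ all the $i$th components of the $x_\alpha$ lie in the
summand selected by $x'$. So the inverses preserve the relation.

For the second, any two points of an underlying space of $\VV(T)$ are joined by a
straight line, which is a plot. Hence a smooth map from it to a coproduct lands in
one summand, namely the summand of its value at $0$. Along a plot of such maps with
connected domain, this summand is constant. So we have diffeomorphisms. If
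$f\ex f'$, then $0\ex0$ gives $(f_\alpha(0))_\alpha\ex f'(0)$. Thus all the
$f_\alpha$ land in the summand selected by $f'$, and the inverses preserve the
relation.

Now we use induction on $\tau$. The object $\BB$ is given by the forest with one
node. Variants are immediate. Products and lists follow from the first isomorphism
and~\eqref{eq:forests}. For function types, the two isomorphisms give
\[
\coprod_{i\in K}\VV(T_i)\To\coprod_{j\in L}\VV(T'_j)
\;\cong\;\coprod_{\varphi:K\to L}\ \prod_{i\in K}
\bigl(\VV(T_i)\To\VV(T'_{\varphi(i)})\bigr),
\]
and~\eqref{eq:forests} applies. At each step the heights stay bounded, and the
cardinalities grow by at most one exponentiation.
\end{proof}

Infinite forests do occur. For instance, the space interpreting
$(\mathbf{list}(\reals)\to\mathbf{list}(\reals))\to\reals$ is a product with
uncountably many factors.

\subsection{A density theorem}
For a subset $E$ of a diffeological space $X$, let $\overline E$ be the set of
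points at which every smooth function $X\to\RR$ that vanishes on $E$ also vanishes.
We call $E$ \emph{dense} if $\overline E=X$. The following facts are immediate; for
(C3), treat one coordinate at a time.
\begin{enumerate}[label=(C\arabic*)]
\item $E\subseteq\overline E$, and $E_1\subseteq\overline{E_2}$ implies
$\overline{E_1}\subseteq\overline{E_2}$.
\item $f(\overline E)\subseteq\overline{f(E)}$ for every smooth map $f$.
\item $\overline{E_1}\times\overline{E_2}\subseteq\overline{E_1\times E_2}$.
\item If $c:\RR\to X$ is a plot, $u_l\to0$, and $c(u_l)\in E$ for all $l$, then
$c(0)\in\overline E$.
\end{enumerate}
By induction on types, smooth real functions separate the points of $\sem\tau$ and
of $\sem\tau_W$; at function types, evaluate at an argument where the two points
differ. Hence two smooth maps into one of these spaces are equal if they agree on a
dense set.

We need two analytic facts, which are proved in the appendix. A \emph{sampling
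operator} on $\RR^m\To\RR^d$ is a map $G\mapsto\sum_{i=1}^l\psi_i\cdot G(z_i)$, with
$z_i\in\RR^m$ and smooth $\psi_i:\RR^m\to\RR$.

\begin{lem}\label{lem:sampling}
Let $C=\RR^m\To\RR^d$. In the space $C\To C$, the identity lies in the closure of
the sampling operators.
\end{lem}

\begin{lem}\label{lem:ulam}
Let $M$ be a set with $\#M\leq\beth_n$ for some $n\in\NN$. In the product $\RR^M$,
the indicator function $1_M$ lies in the closure of
$\{1_J\mid J\subseteq M\text{ finite}\}$.
\end{lem}

We shall apply the density argument to both projections, so we state it for either.
Let $U:\Ex\to\Diff$ be one of them, and let $B=U\BB$, which is $\RR$ or $W$.

\begin{defi}
A \emph{marking} chooses a set of \emph{marked} points in $U\XX$ for every object
$\XX$, so that:
\begin{enumerate}[label=(M\arabic*)]
\item $Uf$ sends marked points to marked points, for every morphism $f$;
\item every finite tuple of marked points, including the empty one, is marked;
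\item every point of $U(\BB^n\To\BB)$ is marked, for all $n\geq0$.
\end{enumerate}
\end{defi}

A simply typed $\lambda$-term with tuples defines a morphism of $\Ex$. So by (M1)
and (M2), its value at marked parameters is marked. By (M3) with $n=0$, every point
of $B^l$ is marked.

Call an endomap of $U\XX$ \emph{finite} if it equals $r;e$ for some $n$ and some
marked $r\in U(\XX\To\BB^n)$ and $e\in U(\BB^n\To\XX)$. Call $\XX$
\emph{approximable} if the identity lies in the closure of the finite maps in
$U\XX\To U\XX$.

\begin{lem}\label{lem:finite}
If $T$ has finitely many nodes, then $\VV(T)$ is approximable, and the marked points
are dense in $U\VV(T)$.
\end{lem}
\begin{proof}
The terminal object is approximable. A product of two finite maps is finite, so
binary products of approximable objects are approximable by (C2) and (C3).

Next, $\BB^n\To\BB$ is approximable. By Lemma~\ref{lem:sampling} it suffices to show
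that a sampling operator on $B^n\To B$ is finite. Such an operator is $r;e$ with
\[
r=\lambda G.\,(G\,z_1,\dots,G\,z_l),\qquad e=\lambda b.\,\lambda z.\,H(b,z),
\qquad H(b,z)=\textstyle\sum_i\psi_i(z)\,b_i .
\]
The points $z_i$ and the map $H:B^{l+n}\to B$ are marked by (M3). Hence $r$ and $e$
are marked.

Now let $\XX$ be approximable; we show that $\XX\To\BB$ is. Let $p=r;e$ be a finite
map on $U\XX$ that factors through $B^n$. For a smooth endomap $q$ of $B^n\To B$,
put
\[
\Psi(q)=\lambda F.\ r;q(e;F).
\]
The map $\Psi$ is smooth, and $\Psi(\id)=\lambda F.\,p;F$. If $q=r_1;e_1$ is finite,
then so is
\[
\Psi(q)=\bigl(\lambda F.\,r_1(e;F)\bigr);\bigl(\lambda b.\ r;e_1(b)\bigr).
\]
By (C2) and the previous paragraph, $\lambda F.\,p;F$ lies in the closure of the
finite maps. The assignment $p\mapsto\lambda F.\,p;F$ is smooth and preserves
identities. So $\XX\To\BB$ is approximable by (C2) and (C1).

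Induction on the height now shows that $\VV(T)$ is approximable. Finally, let
$x\in U\VV(T)$. By (C2), $x$ lies in the closure of the points $e(r(x))$ with $r;e$
finite. Each of these is marked, because $r(x)\in B^n$ is marked.
\end{proof}

\begin{thm}[Density]\label{thm:density}
For every marking and every type $\tau$, the marked points are dense in $U\gl\tau$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:normal}, (M1) and (C2), it suffices to treat $\VV(T)$, where the
set $M$ of all nodes of $T$ has cardinality at most $\beth_n$.

For weights $w\in\RR^M$, define an endomap of $U\VV(T)$ by recursion on the height:
\[
P^T_w(x)_m=w_m\cdot\bigl(P^{T_m}_w;x_m\bigr)\qquad\text{for each root $m$.}
\]
By induction and cartesian closure, $(w,x)\mapsto P^T_w(x)$ is smooth, and
$P^T_{1_M}=\id$. So Lemma~\ref{lem:ulam} and (C2) place every $x$ in the closure of
the points $P^T_{1_J}(x)$ with $J$ finite.

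Fix a finite $J\subseteq M$. Let $T|J$ be the finite forest formed by the trees
$T_m|J$ for the roots $m$ that lie in $J$, defined recursively. There are morphisms
$r^T:\VV(T)\to\VV(T|J)$ and $e^T:\VV(T|J)\to\VV(T)$ of $\Ex$, given by
\[
r^T(x)_m=e^{T_m};x_m\quad(m\in J),\qquad
e^T(y)_m=\begin{cases}r^{T_m};y_m&\text{if $m\in J$,}\\0&\text{otherwise.}\end{cases}
\]
These use only the cartesian closed structure and the morphism $0:1\to\BB$. By
induction $U(r^T;e^T)=P^T_{1_J}$. Thus $P^T_{1_J}(x)$ lies in the image of $Ue^T$.
By Lemma~\ref{lem:finite}, (M1) and (C2), that image is contained in the closure of
the marked points. Now (C1) finishes the proof.
\end{proof}

\subsection{Exact correctness at all types}
Take $\Ex$ for the separating scale. In an object $\XX$, call $x'\in X'$
\emph{reachable} if some net expands to it. Call $x\in X$ \emph{regular} if the
constant net $x$ expands to some point. Both notions satisfy (M1) and (M2). The first
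satisfies (M3) by Lemma~\ref{lem:separating}(2), and the second by
Lemma~\ref{lem:taylor}. So, at every type, reachable points are dense in
$\sem\tau_W$ and regular points are dense in $\sem\tau$.

\begin{prop}\label{prop:unique}
Along the separating scale, the following hold at every type $\tau$.
\begin{enumerate}
\item A net in $\sem\tau$ expands to at most one point of $\sem\tau_W$.
\item At most one constant net expands to a given point of $\sem\tau_W$.
\end{enumerate}
\end{prop}
\begin{proof}
We use induction on $\tau$. At $\reals$, (1) is Lemma~\ref{lem:separating}(1). For
(2), taking limits in~\eqref{eq:expand} shows that the constant is the constant term
of $w$. Products, variants and lists are immediate.

Consider a function type. Suppose $f\ex f'_1$ and $f\ex f'_2$. If $x\ex x'$, then
$(f_S(x_S))_S$ expands to both $f'_1(x')$ and $f'_2(x')$, and these coincide by the
induction hypothesis. So $f'_1$ and $f'_2$ agree on the dense set of reachable points,
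and are equal.

Suppose instead that constant nets $f_1$ and $f_2$ both expand to $f'$. If $x$ is
regular, with $x\ex x'$, then the constant nets $f_1(x)$ and $f_2(x)$ both expand to
$f'(x')$. They coincide by the induction hypothesis. So $f_1$ and $f_2$ agree on a
dense set, and are equal.
\end{proof}

\begin{thm}[Exact correctness (full)]\label{thm:full}
Let $\D$ be forward-mode AD over a Weil algebra $W$, and let $\sigma$ and $\tau$ be
arbitrary types.
\begin{enumerate}
\item A smooth map $f:\sem\sigma\to\sem\tau$ has at most one Taylor lift, which we
denote by $\J f$. If $f_1$ and $f_2$ have lifts and $\J f_1=\J f_2$, then $f_1=f_2$.
\item For every term $\Gamma\vdash t:\tau$, in any context, the lift of $\sem t$
exists and
\[
\sem{\D t}=\J\sem t\;:\;\sem{\D\Gamma}\to\sem{\D\tau}.
\]
\item If $\sigma$ and $\tau$ are first-order, every smooth $f:\sem\sigma\to\sem\tau$
has a lift. Under the canonical identifications of $\sem\sigma_W$ with
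$T_W\sem\sigma$ and of $\sem\tau_W$ with $T_W\sem\tau$, we have $\J f=T_Wf$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (1) is Proposition~\ref{prop:unique} at the type $\sigma\to\tau$. Part (2) then
follows from Proposition~\ref{prop:fundamental}.

For (3), distributing products over coproducts gives
$\gl\tau\cong\coprod_i\BB^{n_i}$, by maps that do not depend on the scale. The first
component presents $\sem\tau$ as the manifold $\coprod_i\RR^{n_i}$. The second is the
canonical identification $\sem\tau_W\cong\coprod_iW^{n_i}=T_W\sem\tau$. The same holds
for $\sigma$. The map $f$ sends each summand into a single summand, where it is a tuple
of smooth functions $g$. The map $T_Wf$ is given by the corresponding tuples of maps
$g_W$, and it is a lift by Lemma~\ref{lem:taylor}.
\end{proof}

For $I=\mathfrak m^{R+1}$, parts (2) and (3) together give the first-order correctness
theorem of~\cite[\S6.3]{HSV22}.

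Let $\Lift$ be the category whose objects are types and whose morphisms are the smooth
maps that have a lift. A map together with its lift is a morphism of $\Ex$ for every
scale, and the structure of $\Ex$ is computed componentwise. Hence $\Lift$ is closed
under composition, tupling, cotupling, currying and folds, and $\J$ commutes with all
of these. So $\J:\Lift\to\Diff$ is a faithful structure-preserving functor that extends
$T_W$. Its functoriality is the chain rule at higher types.

\begin{cor}\label{cor:equal}
For all terms $\Gamma\vdash t,s:\tau$, we have $\sem t=\sem s$ if and only if
$\sem{\D t}=\sem{\D s}$.
\end{cor}
\begin{proof}
Combine parts (1) and (2) of Theorem~\ref{thm:full}.
\end{proof}

\section{Which macros respect program equivalence?}\label{sec:equivalence}

\subsection{AD is fully abstract}
Closed terms $t,s:\tau$ are \emph{contextually equivalent}, written $t\simeq s$, if
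$\sem{c\,t}=\sem{c\,s}$ for every closed $c:\tau\to\reals$. Open terms are compared after
abstracting their variables. A context for $\D t$ need not be the translation of a
context for $t$, since it can read and overwrite derivative coefficients. It
nevertheless has no extra power to distinguish programs.

\begin{thm}\label{thm:ctx}
If the language has arithmetic, then at every type $t\simeq s$ if and only if
$\D t\simeq\D s$.
\end{thm}
\begin{proof}
We may assume that $t$ and $s$ are closed. By Theorem~\ref{thm:full}, $\sem{c\,t}$ is
the first coordinate of $\sem{\D c\ \D t}$. So $\D t\simeq\D s$ implies $t\simeq s$.

For the other direction, let $c:\D\tau\to\reals$ be closed. Let $\Theta$ be the context
with variables $\tin_1,\dots,\tin_N:\reals\to\reals$ and $\tout:\reals^N\to\reals$. In
this context, define terms $\tin_\rho:\rho\to\D\rho$ and $\tout_\rho:\D\rho\to\rho$ for
every type $\rho$ by
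\begin{align*}
\tin_\reals\,x&=\langle\tin_1x,\dots,\tin_Nx\rangle,&\tout_\reals&=\tout,\\
\tin_{\sigma\to\rho}\,f&=\lambda y.\,\tin_\rho(f(\tout_\sigma y)),&
\tout_{\sigma\to\rho}\,g&=\lambda x.\,\tout_\rho(g(\tin_\sigma x)),
\end{align*}
and componentwise on products, variants and lists. Put $u_t=c\,(\tin_\tau\,t)$, and
define $u_s$ likewise.

Choose $\gamma\in\sem\Theta_W$ as follows. The map $\tin_j$ sends $w$ to $w_j\cdot1$,
where $w_j$ is the $j$th coordinate of $w$. The map $\tout$ sends $(v^1,\dots,v^N)$ to
the element whose $j$th coordinate is the constant term of $v^j$. Below, $\tin_\rho$ and
$\tout_\rho$ stand for their values under $\sem-_W$ at $\gamma$.

Let $L_\rho\subseteq\sem\rho\times\sem\rho_W$ be the ordinary binary logical relation
generated by $L_\reals=\{(a,a\cdot1)\mid a\in\RR\}$. Operations preserve it
by~\eqref{eq:gW}, so $(\sem c,\sem c_W)\in L_{\D\tau\to\reals}$. We claim that for all
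$y\in\sem\rho_W=\sem{\D\rho}$,
\[
(y,\tin_\rho\,y)\in L_{\D\rho},\qquad\text{and}\qquad
(y,z)\in L_{\D\rho}\ \text{implies}\ \tout_\rho\,z=y .
\]
This holds at $\reals$ by the choice of $\gamma$, and it passes to products, variants and
lists. At a type $\sigma\to\rho$ we use the induction hypotheses as follows. If
$(x,z)\in L_{\D\sigma}$, then $(\tin_{\sigma\to\rho}\,y)(z)=\tin_\rho(y(x))$, which is
related to $y(x)$. If $(y,g)\in L_{\D(\sigma\to\rho)}$, then $y(x)$ is related to
$g(\tin_\sigma x)$, so $(\tout_{\sigma\to\rho}\,g)(x)=y(x)$. This proves the claim.

Taking $y=\sem{\D t}$ gives $\sem{\D u_t}(\gamma)=\sem{c\ \D t}\cdot1$, and similarly for
$s$.

Now suppose $t\simeq s$. Polynomials with rational coefficients are definable, so
$\sem{u_t}$ and $\sem{u_s}$ agree on all tuples of such polynomials. These tuples are
dense in $\sem\Theta$, by Lemma~\ref{lem:poly} and (C3). Hence $\sem{u_t}=\sem{u_s}$.
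Corollary~\ref{cor:equal} gives $\sem{\D u_t}=\sem{\D u_s}$, and evaluating at $\gamma$
yields $\sem{c\ \D t}=\sem{c\ \D s}$.
\end{proof}

\subsection{Only AD respects equality}
Say that a macro $\M$ \emph{respects equality} if $\sem t=\sem s$ implies
$\sem{\M t}=\sem{\M s}$, at all types.

\begin{example}[Batching]\label{ex:batch}
Choose smooth $p,q:\RR\to\RR$ with $pq=0$ and $p(0)=q(1)=1$, and suppose that they are
operations. At every point either $p$ or $q$ vanishes. So the equation
\begin{equation}\label{eq:local}
x:\reals,\ f:\reals\to\reals\ \vdash\ p(x)*f(q(x))\;=\;p(x)*f(0)
\end{equation}
holds in $\Diff$. Let $\M$ send $\reals$ to $\reals^2$ and apply each operation
componentwise. At $x=(0,1)$ and $f=\swap$, the translations of the two sides return
$(1,0)$ and $(0,0)$. Thus $\M$ does not respect equality, although it preserves every
identity between composites of operations.
\end{example}

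Together with such first-order identities, equation~\eqref{eq:local} suffices to single
out AD.

\begin{thm}\label{thm:converse}
Suppose that every smooth function $\RR^n\to\RR$ is an operation. A structure-preserving
macro $\M$, with $\M(\reals)=\reals^N$ and $N\geq1$, respects equality if and only if there
are a Weil algebra $W$ and a diffeomorphism $\RR^N\cong W$ that carries $\sem{\M_g}$ to
$g_W$ for every smooth $g$.
\end{thm}
\begin{proof}
Such a diffeomorphism induces diffeomorphisms at all types, and these carry $\sem{\M t}$ to
$\sem t_W$. All smooth functions are operations, so the macro $\D$ over $W$ exists. Hence
Corollary~\ref{cor:equal} gives one direction.

Suppose that $\M$ respects equality. Write $E=\RR^N$ and $g_E=\sem{\M_g}$. Every identity
between composites of smooth functions holds for the maps $g_E$. In particular $E$ is a
commutative ring with smooth operations. Its additive group is a simply connected abelian
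Lie group, so the exponential map identifies it with a vector space of dimension $N$. We use
these coordinates. Multiplication is continuous and biadditive, hence bilinear. So $E$ is a
real algebra.

We check that a constant $a$ is interpreted as $a\cdot1$. For rational $a$ this follows from
the ring laws. In general, take rationals $a_l$ with $|a_l-a|\leq2^{-l^2}$. With the functions
$\theta_l$ of the appendix, $g=a+\sum_l(a_l-a)\theta_l$ is smooth and satisfies
$g(2^{-l})=a_l$ and $g(0)=a$. Thus $g_E(2^{-l}\cdot1)=a_l\cdot1$, and continuity gives
$a_E=g_E(0)=a\cdot1$.

Let $e\in E$ be a nonzero idempotent. Any smooth $g:\RR\to\RR$ can be written as
\[
g(x)=g(0)(1-x)+g(1)x+x(1-x)\tilde g(x)
\]
with $\tilde g$ smooth. For the functions of Example~\ref{ex:batch} this gives $p_E(e)=1-e$ and
$q_E(e)=e$. By~\eqref{eq:local}, $(1-e)F(e)=(1-e)F(0)$ for every smooth $F:E\to E$. Taking $F$
linear with $F(e)=1$ gives $e=1$.

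A nonzero finite-dimensional commutative algebra whose only idempotents are $0$ and $1$ is
local, and its maximal ideal is nilpotent. Its residue field is $\RR$ or $\mathbb C$. Since
$1/(1+x^2)$ is smooth, $1+x^2$ is invertible for every $x\in E$, and this excludes $\mathbb C$.
So $E$ is a Weil algebra $W$, say with $(R+1)$-fold products of nilpotents equal to zero.

Finally, for smooth $g:\RR^n\to\RR$ and $c\in\RR^n$, there are smooth $g_\beta$ with
\[
g(x)=\sum_{|\beta|\leq R}\frac{\partial^\beta g(c)}{\beta!}(x-c)^\beta
+\sum_{|\beta|=R+1}(x-c)^\beta g_\beta(x).
\]
Interpret this identity in $E$ at $x=c+\nu$, with $\nu$ a tuple of nilpotents. The second sum
vanishes, and we obtain $g_E=g_W$.
\end{proof}

\section{Discussion: Which restrictions are necessary?}\label{sec:limits}

\subsection{Some smooth functionals have no lift}
The operation $\J$ is partial, and one might hope to extend it to all smooth maps by changing
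Definition~\ref{def:lift}. No structure-preserving extension exists.

\begin{prop}\label{prop:nogo}
Suppose that $W\neq\RR$ and that the language has arithmetic. Add a constant
$\prim:(\reals\to\reals)\to\reals$ that denotes either $g\mapsto g'(0)$ or
$g\mapsto\int_0^1g$. Whichever smooth map $(W\To W)\to W$ is chosen as $\sem\prim_W$, there are
terms with $\sem t=\sem s$ and $\sem t_W\neq\sem s_W$. In particular, neither functional has a
Taylor lift.
\end{prop}
\begin{proof}
Suppose that some choice preserves all equalities. Take a nonzero $\nu$ in the last nonzero power
of the maximal ideal of $W$. Then $\nu y=y_1\nu$ for all $y\in W$, where $y_1$ is the constant term
of $y$. In particular $\nu^2=0$. Take a linear map $F:W\to W$ with $F(\nu)=1$.

For the derivative, the following equations hold in $\Diff$:
\[
\prim(\lambda y.\,x*f(x*y))=x*x*\prim(f),\qquad\prim(\lambda y.\,x*y)=x .
\]
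Interpret them in $W$ at $x=\nu$ and $f=F$. Since $\nu F(\nu y)=y_1\nu=\nu y$, the left-hand sides
agree. The right-hand sides are $0$ and $\nu$, a contradiction.

For the integral, let $\mu(a,b)$ be the term $\prim(\lambda y.\,f(a+(b-a)*y))$. In $\Diff$,
\[
\mu(a,a)=f(a),\qquad b*\mu(0,b)-a*\mu(0,a)=(b-a)*\mu(a,b).
\]
Interpret these in $W$ at $f=F$, and let $H(b)=b\,\mu(0,b)$. Both $\mu$ and $H$ are smooth, and the
equations give $\mathrm dH(a)(v)=v\,F(a)$. Symmetry of the second derivative of $H$ gives
$vF(w)=wF(v)$ for all $v,w\in W$. Taking $v=1$ and $w=\nu$ gives $1=\nu F(1)$, which is impossible
because $\nu$ is nilpotent.

If either functional had a lift, we could take it as $\sem\prim_W$. Proposition~\ref{prop:fundamental}
would extend to the new constant, and Theorem~\ref{thm:full}(1) would show that all equalities are
preserved.
\end{proof}

\subsection{Sequences are not enough}
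Take dual numbers, and suppose that only scales indexed by $\NN$ were allowed. Let $g\ex F$ at type
$\reals\to\reals$, and let $F_1$ be the first component of $F$. Then $g_n(x)\to F_1(x,0)$ and
$g_n(x+h_n)\to F_1(x,1)$ for every $x$. On any bounded interval, the integrals of $\arctan g_n(x)$ and
$\arctan g_n(x+h_n)$ differ by at most $\pi|h_n|$. Dominated convergence and continuity therefore give
$F_1(x,0)=F_1(x,1)$ for all $x$. The zero functional would then have the second lift
$F\mapsto(0,F_1(0,1)-F_1(0,0))$, which is nonzero at $\swap$.

\subsection{Partial operations}
Consider a call-by-value language with a reciprocal that fails at $0$. Its version on dual numbers
fails when the first component is $0$. The programs
\[
\mathbf{let}\ y=\tfrac1{f\,x-f\,0}\ \mathbf{in}\ 0
\qquad\text{and}\qquad
\mathbf{let}\ y=\tfrac1{f\,x-f\,0}\ \mathbf{in}\ \mathbf{let}\ z=\tfrac1x\ \mathbf{in}\ 0
\]
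denote the same partial function, because $f(x)\neq f(0)$ implies $x\neq0$. At $x=(0,1)$ and $f=\swap$,
the translation of the first returns a value and that of the second fails. So
Corollary~\ref{cor:equal} does not carry over unchanged to partial languages such as those
of~\cite{Vak20,LV22}.

\section{Discussion and future work}

\subsection{Summary}
For the total language with smooth primitives, the meaning of a differentiated program is determined at
every type by the meaning of the original, and determines it in turn. The correspondence is the Taylor
lift, which extends the jet functor. Two ingredients give its uniqueness. The separating scale lets nets
of ordinary functions imitate arbitrary smooth functions on Taylor coefficients, and the density theorem
carries this from first-order functions to all types.

\subsection{Further questions}
We have not described which smooth functionals have a lift. Proposition~\ref{prop:nogo} suggests a
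connection with the idea, discussed in~\cite[\S7.2]{HSV22}, that a program consults a function argument at
only finitely many points. For partial languages, our counterexample concerns only failure, and one may ask
whether the translations of equal programs agree whenever both return. We also leave open whether
reverse-mode macros admit a similar characterisation by expansions.

\appendix
\section{The approximation lemmas}

Fix a smooth $\theta:\RR\to\RR$ with support in $(3/4,3/2)$ and $\theta(1)=1$. For $l\geq1$ put
$\theta_l(u)=\theta(2^lu)$. Then $\theta_l(0)=0$, and $\theta_l(2^{-j})$ is $1$ for $j=l$ and $0$ for the
other integers $j$. The $j$th derivative of $\theta_l$ is $O(2^{jl})$, uniformly in $u$.

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
First let $m=d=1$. The function $\rho_s(x)=\sin(sx)/s$, with $\rho_0(x)=x$, is smooth in $(s,x)$. So the
operators $C_s(g)=\rho_s;g$ form a plot with $C_0=\id$. By (C4) and (C1), it suffices to show that $C_s$ lies
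in the closure of the sampling operators for each fixed $s>0$.

Let $K=[-1/s,1/s]$, and let $B_ng$ be the $n$th Bernstein polynomial of $g$ on $K$. Then $Q_n(g)=\rho_s;B_ng$
is a sampling operator. For each $j$ there is a constant $c_j$, independent of $g$ and $n$, with
\begin{equation}\label{eq:bernstein}
\sup_K\bigl|(B_ng-g)^{(j)}\bigr|\leq c_j\,n^{-1/2}\max_{i\leq j+1}\sup_K|g^{(i)}| .
\end{equation}
To see this, rescale $K$ to $[0,1]$. We may assume $n>2j$, since finitely many $n$ can be absorbed into $c_j$.
The formula for derivatives of Bernstein polynomials~\cite[Ch.~1]{Lor53} and the mean value theorem for finite
differences give
\[
(B_ng)^{(j)}(x)=\frac{n!}{(n-j)!\,n^j}\sum_{i=0}^{n-j}g^{(j)}(\xi_i)\binom{n-j}{i}x^i(1-x)^{n-j-i},
\qquad\xi_i\in\Bigl[\frac in,\frac{i+j}n\Bigr].
\]
The leading factor is $1+O(1/n)$, and $|\xi_i-i/(n-j)|\leq j/n$. Under the binomial weights, the mean of
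$|i/(n-j)-x|$ is at most $(n-j)^{-1/2}$. This gives~\eqref{eq:bernstein}.

Put $n_l=4^{l^2}$ and
\[
c(u)=C_s+\sum_{l\geq1}\theta_l(u)\,(Q_{n_l}-C_s).
\]
Let $v\mapsto g_v$ be a plot of $\RR\To\RR$, and consider $c(u)(g_v)(x)$ as a function of $(u,v,x)$.
Differentiation in $v$ commutes with $B_n$. So by~\eqref{eq:bernstein}, each partial derivative of order $j$ of
the $l$th summand is $O(2^{jl-l^2})$ on compact sets. The series therefore converges locally uniformly with all
its derivatives, and $c$ is a plot. Since $c(2^{-l})=Q_{n_l}$ and $c(0)=C_s$, (C4) applies.

For general $m$ and $d$, send $m$ operators on $\RR\To\RR$ to the operator that applies the $j$th of them in the
$j$th variable, for each $j$ in turn and in each of the $d$ components. This assignment is smooth by cartesian
closure. It sends identities to the identity and sampling operators to a sampling operator. Now use (C3) and (C2).
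\end{proof}

\begin{lem}\label{lem:poly}
Polynomials with rational coefficients are dense in $\RR^n\To\RR$.
\end{lem}
\begin{proof}
Let $g$ be smooth. By the Weierstrass theorem with derivatives, there are rational polynomials $p_l$ such that all
derivatives of $p_l-g$ of order at most $l$ are bounded by $2^{-l^2}$ on $[-l,l]^n$. As above,
$u\mapsto g+\sum_l\theta_l(u)(p_l-g)$ is a plot. Apply (C4).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ulam}]
Say that a sequence $w_l$ in $\RR^M$ \emph{settles} to $w$ if, in each coordinate, it is eventually equal to $w$. In
that case $u\mapsto w+\sum_l\theta_l(u)(w_l-w)$ is a plot, because the sum is finite in each coordinate. Hence
\begin{equation}\label{eq:settle}
\Psi(w_l)\to\Psi(w)\qquad\text{for every smooth }\Psi:\RR^M\to\RR .
\end{equation}

We first show that a smooth linear map $L:\RR^M\to\RR$ depends on finitely many coordinates. This is the classical
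argument of Mackey and Ulam. Call $Z\subseteq M$ \emph{null} if $L$ vanishes on all vectors supported in $Z$. By
linearity and~\eqref{eq:settle}, countable unions of null sets are null. There is no infinite sequence of disjoint
non-null sets: vectors $v_l$ supported in them with $L(v_l)=1$ would settle to $0$. So the Boolean algebra of subsets of
$M$ modulo null sets has no infinite antichain, and is finite. Each of its atoms $Z$ defines the countably complete
ultrafilter $\{Z'\mid Z\setminus Z'\text{ is null}\}$ on $M$. The least cardinal that carries a nonprincipal countably
complete ultrafilter, if there is one, is strongly inaccessible~\cite[Ch.~10]{Jec03}, and so exceeds every $\beth_n$.
These ultrafilters are therefore principal. Thus every atom is represented by a singleton, and the complement of some
finite set is null.

Now let $\Phi:\RR^M\to\RR$ be smooth and vanish at $1_J$ for all finite $J$. The derivative
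$\mathrm d\Phi(w)(v)=\partial_s\Phi(w+sv)|_{s=0}$ is smooth in $(w,v)$ and linear in $v$. Write
$\partial_m\Phi(w)=\mathrm d\Phi(w)(1_{\{m\}})$. By the previous paragraph, the set
$Z(w)=\{m\mid\partial_m\Phi(w)\neq0\}$ is finite, and $\mathrm d\Phi(w)(v)=\sum_{m\in Z(w)}\partial_m\Phi(w)\,v_m$.

Put $w(J,q)=1_J+q\,1_{M\setminus J}$, and enumerate the rationals as $q_1,q_2,\dots$. Define finite sets by
\[
J_1=\emptyset,\qquad J_{l+1}=J_l\cup\bigcup_{i\leq l}Z\bigl(w(J_l,q_i)\bigr),
\]
and let $J$ be their union. Take $m\notin J$ and a rational $q$. Then $\partial_m\Phi(w(J_l,q))=0$ for all large $l$, and
$w(J_l,q)$ settles to $w(J,q)$. So $\partial_m\Phi(w(J,q))=0$ by~\eqref{eq:settle}. It follows that the smooth function
$q\mapsto\Phi(w(J,q))$ has derivative zero at every rational, and is constant. Therefore
\[
\Phi(1_M)=\Phi(1_J)=\lim_l\Phi(1_{J_l})=0 .\qedhere
\]
\end{proof}

\end{document}
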